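# A Square-Root Law for Regret Optimal Control over Symmetric Convex Disturbance Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small a dynamic regret can be achieved in polynomial time when the disturbance sequence lies in a known set. The setting is linear-quadratic control over a horizon $T$, with exactly measured past disturbances and no state or input constraints. For every stabilisable time-invariant plant and every centrally symmetric convex body of pointwise bounded disturbance sequences, given by a projection oracle, we construct a randomised polynomial-time controller with regret $O(1+\log^2T\sqrt{T\,\mathrm{Regret}^*})$. Here $\mathrm{Regret}^*$ is the smallest worst-case regret of any causal controller, linear or not. A lower bound for a scalar plant shows that this is optimal up to logarithmic factors among controllers making polynomially many oracle calls. If the set is instead described by explicit sum-of-norms constraints, which include centred ellipsoids and symmetric polytopes, one convex program per time step yields a regret within a polylogarithmic factor of $\mathrm{Regret}^*$. Both controllers are nonlinear, and linear controllers admit neither guarantee.

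**Index Terms.** Optimal control, robust control, dynamic regret, computational complexity.

## I. INTRODUCTION

A robust controller is designed for a model of the disturbance. In $\mathcal H_\infty$-control this model is an energy bound, but much more is often known. A disturbance may be limited in amplitude and rate, change only occasionally, or consist of oscillations at unknown frequencies. Such knowledge is commonly expressed by a convex set of disturbance sequences, which in general couples different time steps.

Dynamic regret, the cost in excess of that of a controller which knows the future, measures how well this knowledge is used. Under an energy bound, regret optimal controllers are known [2], and nonlinear controllers offer no advantage [3]. Didier, Sieber and Zeilinger [1] proposed to study *structured* dynamic regret problems. For pointwise ellipsoidal bounds, they used the system level parametrisation to obtain a semi-definite program (SDP) within a factor $\pi/2$ of the best linear controller. They note that their lower bound does not extend to polytopes and that their regret bound grows linearly with the horizon. This raises a general question: if the structure of a disturbance set permits a small regret, can a tractable controller achieve it?

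*Contributions.* We answer this question, up to logarithmic factors, for centrally symmetric convex sets and unconstrained plants with measured past disturbances.

In Section III, we treat any such body of pointwise bounded sequences, for plants whose Riccati recursion is uniformly well conditioned. A single convex program bounds the optimal nonlinear regret from both sides and yields a polynomial-time controller. If the optimal regret is $O(T^\alpha)$ with $0\le\alpha<1$, this controller has regret $O(T^{(1+\alpha)/2}\log^2T)$, which is again sublinear.

In Section IV-A, we prove that the exponent $(1+\alpha)/2$ cannot be improved when the set is accessed through a projection oracle. In particular, there are sets with polylogarithmic optimal regret on which polynomially many oracle calls cannot give regret $o(\sqrt T)$.

In Section IV-B, we show that this barrier disappears for sets given by sum-of-norms constraints. Section V gives such a set on which all affine controllers have linear regret, while ours has logarithmic regret.

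*Related Work.* SDP formulations of regret optimal control with constraints are given in [1], [4], [5]. For intersections of ellipsoids, affine controllers can be synthesised with a logarithmic tightness factor [6]. These results optimise over affine policies. Nonlinear policies for stagewise bounds are studied in [7], and regret bounds in terms of path length in [8]. To our knowledge, no earlier synthesis has a guarantee relative to all causal controllers for general symmetric convex sets.

We use several known tools. The reduction of regret to prediction appears, e.g., in [9], [10]. The online part of our first controller is a random playout forecaster [11]–[13], analysed in the manner of the Steiner point in nested convex body chasing [14]. The new step is to combine it with an optimised causal filter and to relate the result to the optimal regret through Pisier's inequality [15].

Oracle lower bounds for prediction with expert advice appear in [16], and hiding a long vector from an oracle is familiar from the approximation of radii [17]. Our construction must in addition keep the future hidden while the disturbance is being observed. The second controller uses $p$-norm regularisation [18], multiplicative weights [19] and the dyadic argument of Rademacher and Menshov.

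*Notation.* The Euclidean norm and its induced norm are denoted by $\|\cdot\|$. A compact convex set $\mathcal A$ has support function $h_{\mathcal A}(c)=\max_{v\in\mathcal A}c^\top v$. If $\mathcal A=-\mathcal A$, then $\|\cdot\|_{\mathcal A}$ is the norm on its span with unit ball $\mathcal A$. For a sequence $v$, we write $v_k$ for its entry at time $k$ and $v_{<k}=(v_0,\dots,v_{k-1})$. The symbol $\epsilon$ always denotes a vector of independent uniform signs.

## II. PROBLEM FORMULATION

Consider the system
$$x_{k+1}=A_kx_k+B_ku_k+E_kw_k,\qquad k=0,\dots,T-1,\tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $w_k\in\mathbb R^r$, known $x_0$ and $T\ge2$. The cost is
$$J(u,w)=\sum_{k=0}^{T}x_k^\top Q_kx_k+\sum_{k=0}^{T-1}u_k^\top R_ku_k,\qquad Q_k,R_k\succ0.$$

A causal controller is any collection of maps $u_k=\pi_k(w_{<k})$. If $E_k$ is left invertible, as in [1], these are the state feedback controllers with memory. For a compact convex set $\mathcal W=-\mathcal W\subset\mathbb R^{rT}$, define
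$$\mathrm{Regret}=J(u,w)-\min_{\tilde u}J(\tilde u,w),\qquad \mathrm{Regret}^*=\inf_\pi\sup_{w\in\mathcal W}\mathrm{Regret}.$$

The Riccati recursion starts from $P_T=Q_T$ and reads
$$\Lambda_k=R_k+B_k^\top P_{k+1}B_k,\qquad K_k=\Lambda_k^{-1}B_k^\top P_{k+1}A_k,\qquad \bar A_k=A_k-B_kK_k,$$
$$P_k=Q_k+K_k^\top R_kK_k+\bar A_k^\top P_{k+1}\bar A_k.$$

**Assumption 1.** The constants $\rho\in[0,1)$ and $\beta>0$ satisfy $Q_k\succeq(1-\rho^2)P_k$ and $\|P_{k+1}^{1/2}E_k\|\le\beta$ for all $k$.

For a stabilisable time-invariant plant with constant weights, $P_k$ is bounded, so $\rho$ and $\beta$ can be chosen independently of $T$.

**Assumption 2.** Every $w\in\mathcal W$ satisfies $\|w_k\|\le1$ for all $k$, and $\mathcal W$ contains a centred Euclidean ball of known radius $\delta>0$.

A *projection oracle* returns the point of $\mathcal W$ closest to a query point. It therefore also decides membership and provides separating hyperplanes.

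## III. REGRET MINIMISATION VIA WIDTH SYNTHESIS

We first express the regret as a prediction error and derive a lower bound valid for all causal controllers. We then present the synthesis.

### A. Optimal non-causal controller

Let $L\in\mathbb R^{mT\times rT}$ be block upper triangular with blocks
$$L_{k,t}=\Lambda_k^{-1/2}B_k^\top\bar A_{k+1}^\top\cdots\bar A_t^\top P_{t+1}E_t,\qquad t\ge k,$$
where an empty product is the identity. Write the input as
$$u_k=-K_kx_k-\Lambda_k^{-1/2}\hat y_k.\tag{2}$$
Causal controllers then correspond exactly to predictors $\hat y_k(w_{<k})$.

**Lemma 1.** *It holds that $\mathrm{Regret}=\|Lw-\hat y\|^2$. Under Assumption 1, $\|L_{k,t}\|\le\beta\rho^{t-k}$.*

*Proof.* Fix $w$ and set $\zeta_k=\sum_{t\ge k}\bar A_{k+1}^\top\cdots\bar A_t^\top P_{t+1}E_tw_t$. By backward induction, the optimal cost-to-go at time $k<T$ is $x^\top P_kx+2x^\top\bar A_k^\top\zeta_k$ plus a constant. The minimising input is $-K_kx-\Lambda_k^{-1}B_k^\top\zeta_k$, and a deviation $\Delta$ from it adds $\Delta^\top\Lambda_k\Delta$ to the cost. Summing over $k$ proves the identity.

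The recursion gives $\|\Lambda_k^{-1/2}B_k^\top P_{k+1}^{1/2}\|\le1$ and $\bar A_k^\top P_{k+1}\bar A_k\preceq P_k-Q_k\preceq\rho^2P_k$. Hence $\|P_k^{-1/2}\bar A_k^\top P_{k+1}^{1/2}\|\le\rho$. Multiplying these factors and $P_{t+1}^{1/2}E_t$ proves the bound. ∎

### B. Lower bounds for nonlinear controllers

A disturbance component with a random sign cannot be anticipated before it starts. The next lemma superposes many such components. It needs neither assumption.

**Lemma 2.** *Let $v^1,\dots,v^B$ lie in the span of $\mathcal W$, with $v^b_{<t_b}=0$ and $\mathbb E\|\sum_b\epsilon_bv^b\|_{\mathcal W}\le\mu$. Then*
$$\sum_b\sum_{k\le t_b}\|(Lv^b)_k\|^2\le18\mu^2\,\mathrm{Regret}^*.$$

*Proof.* Assume $\mu>0$ and $t_1\le\dots\le t_B$. Jensen's inequality gives $\|v^b\|_{\mathcal W}\le\mu$. Let $\chi_b=1$ if all partial sums $\sum_{i\le j}\epsilon_iv^i$ with $j<b$ have $\mathcal W$-norm at most $2\mu$, and let $\chi_b=0$ otherwise. By Doob's maximal inequality, $p_b:=\mathbb E\chi_b\ge1/2$. The stopped sum
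$$w=\frac1{3\mu}\sum_b\chi_b\epsilon_bv^b$$
always lies in $\mathcal W$. The variables $\chi_b\epsilon_b$ are orthogonal, with second moments $p_b$.

Take any causal predictor and let $\xi=Lw-\hat y$. For $k\le t_b$, the prediction $\hat y_k$ depends only on $\epsilon_1,\dots,\epsilon_{b-1}$. Therefore $\mathbb E[\chi_b\epsilon_b\xi_k]=p_b(Lv^b)_k/(3\mu)$. Bessel's inequality gives
$$\mathbb E\|\xi_k\|^2\ge\frac1{9\mu^2}\sum_{b:\,t_b\ge k}p_b\|(Lv^b)_k\|^2.$$
Summing over $k$ and using Lemma 1 completes the proof. ∎

We also need the following theorem of Pisier [15].

**Lemma 3.** *There is an absolute constant $c_0$ such that, for every $d$-dimensional normed space $X$, every $B$ and every $f:\{\pm1\}^B\to X$, the vectors $v^b=\mathbb E[\epsilon_bf(\epsilon)]$ satisfy*
$$\mathbb E\Big\|\sum_b\epsilon_bv^b\Big\|_X^2\le c_0^2\ln^2(2d)\;\mathbb E\|f(\epsilon)\|_X^2.$$

### C. Controller synthesis

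A strictly block lower triangular matrix $\Xi$ defines the linear predictor $\hat y=\Xi w$, that is, a system response in the sense of [1]. Its worst-case regret is the squared radius of the error set $(L-\Xi)\mathcal W$. We minimise the mean width of this set instead:
$$\omega(\Xi)=\mathbb E\max_{v\in\mathcal W}\epsilon^\top(L-\Xi)v,\qquad\omega^*=\min_\Xi\omega(\Xi).\tag{3}$$
This is a convex problem.

The linear prediction is then corrected online. With $\epsilon_k\in\{\pm1\}^m$ denoting the block of $\epsilon$ at time $k$, let
$$\mathcal W_k=\{v\in2\mathcal W: v_{<k}=w_{<k}\},\qquad\phi_k(\epsilon)=\max_{v\in\mathcal W_k}\epsilon^\top(L-\Xi)v,$$
$$\hat y_k=(\Xi w)_k+\mathbb E[\epsilon_k\phi_k(\epsilon)].\tag{4}$$
The factor $2$ serves only to keep the sets $\mathcal W_k$ from degenerating.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and set $a=\beta/(1-\rho)$ and $H=\lceil\ln T/(1-\rho)\rceil$.*

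*(i) The optimal regret satisfies*
$$\frac{(\omega^*)^2}{18c_0^2\,mT\ln^2(2rT)}\le\mathrm{Regret}^*\le6amH\omega^*+9a^2m.\tag{5}$$

*(ii) For every $\eta\in(0,1)$ there is a randomised causal controller which, for each $w\in\mathcal W$, satisfies*
$$\mathrm{Regret}\le C\Big(1+\ln^2T\,\sqrt{T\,\mathrm{Regret}^*}\Big)\tag{6}$$
*with probability at least $1-\eta$, where $C$ depends only on $m,r,\beta,\rho$. Its number of arithmetic operations and projection oracle calls is polynomial in $T,n,m,r,a,\ln(1/\delta)$ and $\ln(1/\eta)$.*

*Proof.* *Lower bound in (5).* We have $\omega(\Xi)=\max_f\mathbb E[\epsilon^\top(L-\Xi)f(\epsilon)]$, where $f$ ranges over the compact convex set of maps $\{\pm1\}^{mT}\to\mathcal W$. By the minimax theorem, some such $f$ satisfies
$$\omega^*=\inf_\Xi\sum_{k,i}\big((L-\Xi)v^{k,i}\big)_{k,i},\qquad v^{k,i}=\mathbb E[\epsilon_{k,i}f(\epsilon)].$$
Row $(k,i)$ of $\Xi$ is an arbitrary linear functional of the entries before time $k$. Since the infimum is finite, $v^{k,i}_{<k}=0$, and so $\omega^*=\sum_{k,i}(Lv^{k,i})_{k,i}$.

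By Lemma 3 for the norm $\|\cdot\|_{\mathcal W}$, the vectors $v^{k,i}$ satisfy the hypothesis of Lemma 2 with $\mu=c_0\ln(2rT)$. The Cauchy–Schwarz inequality then gives
$$(\omega^*)^2\le mT\sum_{k,i}\|(Lv^{k,i})_k\|^2\le18mT\mu^2\,\mathrm{Regret}^*.$$

*Upper bound in (5).* Fix any $\Xi$ and $w\in\mathcal W$, and put $G=L-\Xi$. Set $\mathcal W_t=\{w\}$ for $t\ge T$. These sets are nested, so $\phi_t$ is pointwise nonincreasing in $t$. Its mean $\Phi_t$ decreases from $2\omega(\Xi)$ to $0$. The error of (4) is $\xi_k=(Gw)_k-\mathbb E[\epsilon_k\phi_k]$.

Let $t\ge k$ and fix all signs except $\epsilon_{k,i}$. If $v^\pm\in\mathcal W_t$ attain the maxima $\phi_t^\pm$ for $\epsilon_{k,i}=\pm1$, then
$$(Gv^-)_{k,i}\le\tfrac12(\phi_t^+-\phi_t^-)\le(Gv^+)_{k,i}.$$
Every $v\in\mathcal W_t$ satisfies $(Gv-Gw)_k=\sum_{t'\ge t}L_{k,t'}(v-w)_{t'}$, which has norm at most $3a\rho^{t-k}$ by Lemma 1. Averaging over the other signs gives
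$$\|(Gw)_k-\mathbb E[\epsilon_k\phi_t]\|_\infty\le3a\rho^{t-k}.$$

For $t=k$, this shows $\|\xi_k\|_\infty\le3a$. For $t=k+H$, using $\phi_k-\phi_{k+H}\ge0$ and $\rho^H\le1/T$, it shows
$$\|\xi_k\|_\infty\le\Phi_k-\Phi_{k+H}+3a/T.$$
The differences $\Phi_k-\Phi_{k+H}$ sum to at most $2H\omega(\Xi)$. Thus
$$\mathrm{Regret}\le3am\sum_k\|\xi_k\|_\infty\le6amH\omega(\Xi)+9a^2m,\tag{7}$$
which proves (i).

*Offline computation.* The expression $|||G|||=\mathbb E\,h_{\mathcal W}(G^\top\epsilon)$ is a norm on a matrix space of dimension $mrT^2$. By Jensen's inequality, it bounds the value of $h_{\mathcal W}$ at each row of $G$. Hence
$$0\le h_{\mathcal W}(G^\top\epsilon)\le mT\,|||G|||\quad\text{for every }\epsilon.\tag{8}$$

The unit sphere of this norm has a $1/8$-net with at most $17^{mrT^2}$ points. By (8) and Hoeffding's inequality, polynomially many samples of $\epsilon$ ensure that, with probability at least $1-\eta/2$, the sample average of $h_{\mathcal W}(G^\top\epsilon)$ lies in $[7/8,9/8]$ on the whole net. This average is a seminorm, so it then lies between $\frac12|||G|||$ and $\frac32|||G|||$ for all $G$.

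Its minimisers over $G=L-\Xi$ satisfy $|||G|||\le3|||L|||\le3mTa$, so their rows have Euclidean norm at most $3mTa/\delta$. The average can be evaluated to any accuracy by linear maximisation over $\mathcal W$. The ellipsoid method [20] therefore finds, in polynomial time, a matrix $\Xi$ with $\omega(\Xi)\le3\omega^*+1/T$.

*Online computation.* Within the affine space $\{v:v_{<k}=w_{<k}\}$, the set $\mathcal W_k$ contains a ball of radius $\delta$ and has a separation oracle. So $\phi_k(\epsilon)$ can also be approximated by the ellipsoid method. By (8), $|\phi_k|\le2mT\omega(\Xi)$, which is polynomially bounded. Polynomially many fresh samples thus give all $mT$ entries of (4) to accuracy $(mT)^{-1/2}$, with probability at least $1-\eta/2$.

The regret is then at most twice the right-hand side of (7), plus $2$. The first inequality in (5) gives (6). ∎

**Remark 1.** The optimisation over $\Xi$ is essential for (5). Suppose that each odd-numbered disturbance is unrestricted in $[-1,1]$ but is announced by a tiny multiple of itself one step earlier. Then the optimal regret is close to zero, whereas $\omega(0)$ is in general of order $T$. Theorem 1 shows that, at the level of mean width, a linear filter extracts all such information.

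## IV. TRACTABILITY OF STRUCTURED DYNAMIC REGRET PROBLEMS

We now show that the square root in (6) is unavoidable for general sets, and that it can be removed when the constraints are available explicitly.

### A. Sets given by an oracle

Consider the scalar plant
$$x_{k+1}=u_k+w_k,\qquad Q_k=R_k=1,\tag{9}$$
which satisfies Assumption 1 with $\rho=0$ and $\beta=1$. With $\hat w_k=-2u_k$, its regret is $\frac12\sum_k(w_k-\hat w_k)^2$.

Fix positive integers $s,\ell$ and let $T=s4^\ell$. A *cell of height* $j\in\{0,\dots,\ell\}$ is a set $U$ of $s4^j$ time steps. We associate with it the set
$$\mathcal B(U)=\{v\in[-1,1]^T:\operatorname{supp}v\subset U,\ \|v\|\le\varrho_j\},\qquad\varrho_j^2=s(1+1/\ell)^j\in[s,es].$$
At height $0$, this is the full cube on $U$.

To *split* a cell of height $j\ge1$, group its elements into consecutive pairs and keep one element of each pair, independently and uniformly. The earlier and the later half of the kept elements form two cells $U',U''$ of height $j-1$. The next lemma shows that a split is invisible in any fixed direction.

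**Lemma 4.** *For every fixed $c\in\mathbb R^T$, with probability at least $1-e^{-s/(2\ell^2)}$,*
$$h_{\mathcal B(U')}(c)+h_{\mathcal B(U'')}(c)\le h_{\mathcal B(U)}(c).$$

*Proof.* We may assume that $c$ is supported on $U$. Let $v$ maximise $c^\top v$ over $\mathcal B(U)$. The optimality conditions give $c=c'+\lambda v$, where $c'^\top v=\|c'\|_1$, $\lambda\ge0$, and $\lambda=0$ unless $\|v\|=\varrho_j$. The right-hand side therefore equals $\|c'\|_1+\lambda\varrho_j^2$. The left-hand side is at most
$$\|c'\|_1+\lambda\varrho_{j-1}\sqrt Z,\qquad Z=2\sum_{t\in U'\cup U''}v_t^2.$$

If $\lambda=0$, we are done. Otherwise $Z=\varrho_j^2+\sum_{\{t,t'\}}\pm(v_t^2-v_{t'}^2)$, with an independent sign for each pair. Since $|v_t|\le1$, the squared coefficients sum to at most $\varrho_j^2$. By Hoeffding's inequality, $Z\le(1+1/\ell)\varrho_j^2$ except with probability $e^{-\varrho_j^2/(2\ell^2)}$. In that case $\varrho_{j-1}\sqrt Z\le\varrho_j^2$. ∎

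**Theorem 2.** *Let $T=s4^\ell$. Consider any randomised causal controller for (9) which accesses $\mathcal W$ only through at most*
$$q=2^{-\ell-2}e^{s/(2\ell^2)}$$
*projection oracle calls, offline and online together, and is otherwise unrestricted. There are a compact convex set $\mathcal W=-\mathcal W$, satisfying Assumption 2 with $\delta=1$, and a sequence $w^*\in\mathcal W$ such that*
$$\mathrm{Regret}^*\le12s(\ell+1),$$
*while the controller has $\mathrm{Regret}\ge\sqrt{sT}/4$ on $w^*$ with probability at least $1/4$.*

*Proof.* *A random instance.* We generate states $\nu=0,1,\dots$, each consisting of a vector $p^\nu$ and a list of cells ordered in time. Initially $p^0=0$, and the list contains the single cell $\{0,\dots,T-1\}$. Each step processes the earliest cell of the list:

- If its height is positive, split it and replace it by its two parts.
- If its height is zero, remove it and add to $p^\nu$ a vector of independent uniform signs supported on it.

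The list never has more than $\ell+1$ cells. When it is empty, $p^\nu$ is a vector $w^*$ with $s2^\ell=\sqrt{sT}$ nonzero entries. Each earlier $p^\nu$ is a truncation of $w^*$ to an initial time interval. Define
$$\mathcal S^\nu=p^\nu+\sum_{U\text{ in list }\nu}\mathcal B(U),\qquad\mathcal W^\nu=\operatorname{conv}\bigcup_{\nu'\le\nu}\big(\mathcal S^{\nu'}\cup-\mathcal S^{\nu'}\big),$$
and let $\mathcal W$ be the last of the sets $\mathcal W^\nu$. It contains $w^*$ and the unit ball. It lies in $[-1,1]^T$, because the summands of $\mathcal S^\nu$ have disjoint supports.

*The optimal regret.* If $t'<t$ are consecutive elements of $\operatorname{supp}w^*$, predict $\hat w_t=w_t^*w_{t'}^*w_{t'}$. At all other times, predict $0$. The error map $w\mapsto w-\hat w$ is linear with norm at most $2$, and it sends each $p^\nu$ to a vector of norm at most $\sqrt2$. Every point of $\mathcal S^\nu$ is within distance $\sqrt{es(\ell+1)}$ of $p^\nu$. By convexity and symmetry, the regret on $\mathcal W$ is at most
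$$\tfrac12\Big(\sqrt2+2\sqrt{es(\ell+1)}\Big)^2\le2+4es(\ell+1)\le12s(\ell+1).$$

*A simulated run.* Let $\nu_1<\dots<\nu_{2^\ell}$ be the states whose earliest cell has height zero, and call these cells $U_1,\dots,U_{2^\ell}$. Phase $i$ consists of the computations for the inputs at times $\max U_{i-1}<t\le\max U_i$. Phase $1$ starts at time $0$ and includes all offline computation.

Run the controller on $w^*$, but answer the queries of phase $i$ by projecting onto $\mathcal W^{\nu_i}$. The query budget is enforced in this run as well.

In the simulated run, the prediction at a time $t\in U_i$ depends only on the controller's random seed, the construction up to state $\nu_i$, and the signs on $U_i$ before $t$. The sign $w_t^*$ is independent of all these. The number of times $t\in\operatorname{supp}w^*$ with $w_t^*\hat w_t\le0$ therefore stochastically dominates a binomial variable with parameters $\sqrt{sT}$ and $1/2$. Each such time contributes at least $1/2$ to the regret. So the regret is at least $\sqrt{sT}/4$ with probability at least $1/2$.

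*Comparison with the true run.* Let $z$ be a query of phase $i$, let $z'$ be its simulated answer, and put $c=z-z'$. Then $c^\top z'=h_{\mathcal W^{\nu_i}}(c)$. Hence $z'$ is also the projection of $z$ onto $\mathcal W$ whenever
$$h_{\mathcal W}(c)=h_{\mathcal W^{\nu_i}}(c).\tag{10}$$

Condition on the seed and on the construction up to state $\nu_i+1$. This fixes all queries of phase $i$, while the later splits use fresh randomness. A step that draws signs replaces $\mathcal S^\nu$ by a subset. By Lemma 4, a split increases neither $h_{\mathcal S^\nu}(c)$ nor $h_{\mathcal S^\nu}(-c)$, except with probability $e^{-s/(2\ell^2)}$.

There are fewer than $2^\ell$ splits. So (10) fails for some query with probability at most $q2^\ell e^{-s/(2\ell^2)}=1/4$. Outside this event, the two runs agree through the last phase. The true regret is thus at least $\sqrt{sT}/4$ with probability at least $1/4$ over the instance and the seed. Fixing a suitable instance completes the proof. ∎

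**Remark 2.** If $s\ge\ell^4$, the budget $q$ grows faster than every polynomial in $T$. The forced regret is at least a constant times $\sqrt{T\,\mathrm{Regret}^*/\log T}$, which matches (6) up to logarithmic factors. Choosing $s$ of order $T^\alpha$ gives the exponent $(1+\alpha)/2$. Choosing $s=\ell^4$ forces regret $\Omega(\sqrt T)$ although $\mathrm{Regret}^*=O(\log^5T)$. The good controller in the proof is linear, so the barrier persists if one only competes with linear controllers.

### B. Sets given by explicit constraints

Suppose now that matrices $\Gamma$ and $C_{ij}$ are given such that
$$\mathcal W=\Gamma\mathcal Z,\qquad\mathcal Z=\Big\{z:\ \|z\|_{(j)}:=\sum_{i=1}^M\|C_{ij}z\|\le1,\ \ j=1,\dots,N\Big\},\tag{11}$$
with $\mathcal Z$ bounded. This class contains the energy and pointwise ellipsoidal bounds of [1], symmetric polytopes given by facets or by vertices, and bounds on total variation. It is closed under intersections, Cartesian products and Minkowski sums.

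Let $\tau$ be the smallest power of two with $\tau\ge T$. Let $\mathcal D$ be the family of dyadic intervals $[i2^l,(i+1)2^l]\subset[0,\tau]$ with $l\ge0$, which has $\kappa=1+\log_2\tau$ levels. Set
$$\theta=1+\ln M,\qquad p=1+1/\theta,\qquad\psi_j(z)=\frac1p\sum_i\|C_{ij}z\|^p.$$

At time $k$, the controller selects an explanation of the past and acts as if it were correct:
$$\hat z_k\in\arg\min\Big\{\sum_j\lambda_{j,k}\psi_j(z):\ z\in\mathcal Z,\ (\Gamma z)_{<k}=w_{<k}\Big\},\qquad\hat y_k=(L\Gamma\hat z_k)_k.\tag{12}$$
For $I=[t,t']\in\mathcal D$, write
$$d_I=\hat z_{t'}-\hat z_t,\qquad D_j(I)=\psi_j(\hat z_{t'})-\psi_j(\hat z_t)-\nabla\psi_j(\hat z_t)^\top d_I\ge0.$$
A constraint gains weight when the estimate moves in its norm:
$$\lambda_{j,0}=1,\qquad\lambda_{j,k+1}=\lambda_{j,k}+\frac1{2\kappa}\sum_{[t,k]\in\mathcal D}\lambda_{j,t}D_j([t,k]).\tag{13}$$
The estimates $\hat z_k$ depend on neither the plant nor the cost.

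**Theorem 3.** *For every system (1), every set (11) and every $w\in\mathcal W$, the controller (2), (12), (13) satisfies*
$$\mathrm{Regret}\le c_1\ln^4(2T)\ln^2(2M)\ln^2(2N)\,\mathrm{Regret}^*,$$
*where $c_1$ is an absolute constant. Assumptions 1 and 2 are not required.*

*Proof.* For the analysis, continue (12) and (13) up to $k=\tau$, using the constraint $\Gamma z=w$ for $k\ge T$. Then $\hat z_0=0$ and $\Gamma\hat z_\tau=w$.

For $z,z'\in\mathcal Z$, we have $0\le\psi_j(z)\le1/p$, $\nabla\psi_j(z)^\top z=p\psi_j(z)$ and $|\nabla\psi_j(z)^\top z'|\le1$. It follows that $D_j(I)\le2$.

*Bounding the divergences.* The feasible sets in (12) are nested. So optimality of $\hat z_t$ gives, for $I=[t,t']$,
$$\sum_j\lambda_{j,t}D_j(I)\le\sum_j\lambda_{j,t}\big(\psi_j(\hat z_{t'})-\psi_j(\hat z_t)\big).\tag{14}$$
The weights are nondecreasing and $0\le\psi_j\le1$. By summation by parts, the right-hand sides over one level sum to at most $\bar\lambda:=\sum_j\lambda_{j,\tau+1}$. Then (13) gives $\bar\lambda\le N+\bar\lambda/2$, so all weights are at most $2N$.

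Fix $j$ and an integer $g\ge0$. The times $t\le\tau$ with $2^g\le\lambda_{j,t}<2^{g+1}$, if there are any, form an interval with last element $t^*$. Consider the dyadic intervals starting at these times.

- Those ending before $t^*$ together raise $\lambda_j$ by less than $2^g$. Their divergences therefore sum to at most $2\kappa$.
- The others contain $t^*$. There are at most $2\kappa$ of them, and their divergences sum to at most $4\kappa$.

At most $\log_2(4N)$ values of $g$ occur, and so
$$\sum_{I\in\mathcal D}D_j(I)\le S:=6\kappa\log_2(4N).\tag{15}$$

*Bounding the random sum.* The Hessian of $\|y\|^p/p$ is at least $\theta^{-1}\|y\|^{p-2}$ times the identity for $y\ne0$. Integrating along a segment gives
$$\sum_i\|C_{ij}d_I\|^2\,b_{i,I}^{\,p-2}\le2\theta D_j(I),\qquad b_{i,I}=\max\{\|C_{ij}\hat z_t\|,\|C_{ij}\hat z_{t'}\|\},\tag{16}$$
where terms with $b_{i,I}=0$ are omitted. Since $\sum_ib_{i,I}^{\,2-p}\le2M^{p-1}\le2e$, the Cauchy–Schwarz inequality yields
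$$\|d_I\|_{(j)}^2\le4e\theta D_j(I).\tag{17}$$

Let $\sigma_i^2=\sum_{I\in\mathcal D}\|C_{ij}d_I\|^2$. Each $\hat z_t$ is a sum of at most $\kappa$ distinct increments $d_I$, so $b_{i,I}\le\sqrt\kappa\,\sigma_i$. Inserting this in (16) and summing over $I$ gives $\sum_i\sigma_i^p\le2\theta\sqrt\kappa\,S$. As $M^{1-1/p}\le e$, Hölder's inequality gives
$$\mathbb E\Big\|\sum_I\epsilon_Id_I\Big\|_{(j)}\le\sum_i\sigma_i\le2e\theta\sqrt\kappa\,S.$$

By (15), (17) and the bounded differences inequality, each of these $N$ random norms is sub-Gaussian about its mean, with variance proxy $4e\theta S$. Hence
$$\mu:=\mathbb E\max_j\Big\|\sum_I\epsilon_Id_I\Big\|_{(j)}\le2e\theta\sqrt\kappa\,S+\sqrt{8e\theta S\ln N}\le8\theta\sqrt\kappa\,S.$$

*Bounding the regret.* For $I=[t,t']$, the sequence $v^I=\Gamma d_I$ vanishes before time $t$, and $\mathbb E\|\sum_I\epsilon_Iv^I\|_{\mathcal W}\le\mu$. The error $w-\Gamma\hat z_k$ is a sum of at most $\kappa$ of the $v^I$, with intervals starting no earlier than $k$. Lemmas 1 and 2 give
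$$\mathrm{Regret}\le\kappa\sum_{I=[t,t']}\sum_{k\le t}\|(Lv^I)_k\|^2\le18\kappa\mu^2\,\mathrm{Regret}^*.$$
Substituting the bound on $\mu$ proves the claim. ∎

## V. ANALYTICAL EXAMPLE

Consider the plant (9), disturbed by oscillations of unknown frequencies and phases with total amplitude at most one:
$$w_k=\sum_{f=0}^{T-1}\Big(z_{f,1}\cos\frac{2\pi fk}T+z_{f,2}\sin\frac{2\pi fk}T\Big),\qquad\sum_f\|z_f\|\le1.$$
This set has the form (11) with $N=1$ and $M=T$. By Parseval's identity, it satisfies Assumption 2 with $\delta=1$.

Choose a single unit oscillation with uniformly random frequency and phase. The resulting $w_k$ are uncorrelated, with mean zero and variance $1/2$. Every affine controller, including any obtained by system level synthesis, therefore has worst-case regret at least $T/4$.

For the controller (12), we have $\hat w_k=(\Gamma\hat z_k)_k$ and $w_k=(\Gamma\hat z_{k+1})_k$. Thus $|w_k-\hat w_k|\le\|\hat z_{k+1}-\hat z_k\|_{(1)}$. Since $N=1$, inequality (14) telescopes to $\sum_kD_1([k,k+1])\le1$. By (17),
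$$\mathrm{Regret}\le2e(1+\ln T).$$
For $T=10^4$, the worst-case regret is below $56$, compared with at least $2500$ for every affine controller. In particular, neither Theorem 1(ii) nor Theorem 3 can hold with affine controllers.

## VI. CONCLUSION

We determined, up to logarithmic factors, the regret that polynomial-time controllers can guarantee over symmetric convex bodies of pointwise bounded disturbances given by a projection oracle. For stabilisable time-invariant plants, the geometric mean of the horizon and the optimal regret is achievable, and a scalar plant shows that no better general bound exists. For explicit sum-of-norms constraints, the optimal regret itself is attained up to a polylogarithmic factor.

The proofs use central symmetry and exact measurement of past disturbances, and they do not cover state or input constraints. It remains open whether the square-root law holds for asymmetric sets, and whether Theorem 3 extends to all sets with a polynomial-size linear or semi-definite representation.
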